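# On the strong consistency of depth-based fuzzy trimmed means: a proof by a single approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sinova proved that the depth-based trimmed mean of a sample of random fuzzy numbers is strongly consistent when the second moment is finite, the empirical depth converges uniformly almost surely, and the population depth has no atom at the trimming threshold. The aim of this note is to give a simpler proof. Each observation is rounded to one of finitely many values, and it is rounded to zero if its depth is close to the threshold. Empirical and population trimming then give exactly the same sum for all large samples, and the theorem follows from one triangle inequality. The only probabilistic limit theorem used is the strong law for real-valued variables. A finite first moment suffices, and the threshold may be fixed or chosen from the data so as to trim the prescribed proportion in the limit.

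**Keywords:** Fuzzy numbers, Depth-based fuzzy trimmed mean, Strong consistency, Support function

## 1. Introduction

A statistical depth ranks data from the centre outwards, and averaging the deepest observations gives a trimmed mean. Fraiman and Muniz [1] studied this estimator for functional data and derived its strong consistency from the uniform convergence of the empirical depth. Their argument has been adapted to partially observed functions by Wang [2], and a similar one is used for a smoothed multivariate estimator by Cholaquidis *et al.* [3]. For fuzzy number-valued data, the estimator was introduced by Sinova [4], whose main theoretical result [4, Theorem 5.1] is its strong consistency in the metric $D_\theta$.

The proof in [4] separates mid-points from spreads and applies the argument of [1] at each $\alpha$-level. It takes the convergence of the denominator from [1], and returns to $D_\theta$ through uniform integrability and Vitali's theorem. We know of no other published proof in the fuzzy setting.

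Here these steps are replaced by a single approximation, built from two known ideas. The first, used in [1], is that empirical and population trimming can only disagree on observations whose depth is near the threshold. The second is approximation by finitely valued variables, the textbook route to Mourier's strong law in Banach spaces (see Mourier [5] and Ledoux and Talagrand [6, Chapter 7]). The simplification is to choose the finitely valued approximation so that it *vanishes near the threshold*. The error caused by estimating the depth is then eventually zero and needs no estimate of its own. None of the results in [1]–[6] is assumed.

Section 2 fixes the notation and recalls the mean of a random fuzzy number. The theorem is stated and proved in Section 3, and the proof is compared with the earlier arguments in Section 4. Section 5 closes with some remarks.

## 2. Preliminaries on fuzzy numbers and their mean

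A *fuzzy number* is a function $\widetilde U:\mathbb R\to[0,1]$ whose levels $\widetilde U_\alpha=\{x:\widetilde U(x)\ge\alpha\}$, $\alpha\in(0,1]$, are nonempty compact intervals. As in [4], the $0$-level, which is the closure of their union, may be unbounded. Sums and products by scalars are computed level by level. The *support function* of $\widetilde U$ is given by
$$s_{\widetilde U}(1,\alpha)=\sup\widetilde U_\alpha,\qquad s_{\widetilde U}(-1,\alpha)=-\inf\widetilde U_\alpha .$$

Fix $\theta\in(0,\infty)$. Let $\mathcal H$ be the separable Hilbert space $L^2(\{-1,1\}\times(0,1])$, with the equivalent norm
$$\|h\|_\theta^2=\int_0^1\left[\Big(\frac{h(1,\alpha)-h(-1,\alpha)}2\Big)^2+\theta\Big(\frac{h(1,\alpha)+h(-1,\alpha)}2\Big)^2\right]d\alpha .$$
For $h=s_{\widetilde U}$, the two fractions are the mid-point $\operatorname{mid}\widetilde U_\alpha$ and the radius $\operatorname{spr}\widetilde U_\alpha$. The fuzzy numbers with support function in $\mathcal H$ form the space $\mathcal F_c^2(\mathbb R)$, with metric
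$$D_\theta(\widetilde U,\widetilde V)=\|s_{\widetilde U}-s_{\widetilde V}\|_\theta .$$
The support function of an average of fuzzy numbers is the average of their support functions.

**Definition 2.1.** *A **random fuzzy number** is a Borel measurable mapping $\mathcal Y$ from a probability space $(\Omega,\mathcal A,P)$ into $(\mathcal F_c^2(\mathbb R),D_\theta)$. Its **Aumann-type mean** (Puri and Ralescu [7]) is the fuzzy number $\widetilde E(\mathcal Y)$ with levels $[E(\inf\mathcal Y_\alpha),E(\sup\mathcal Y_\alpha)]$, $\alpha\in(0,1]$.*

It is standard that this mean corresponds to the usual (Bochner) expectation in $\mathcal H$; see González-Rodríguez *et al.* [8]. We include the verification to make clear that no condition on the $0$-level is needed.

**Proposition 2.1.** *If $E\|s_{\mathcal Y}\|_\theta<\infty$, then $\widetilde E(\mathcal Y)$ exists in $\mathcal F_c^2(\mathbb R)$ and $s_{\widetilde E(\mathcal Y)}=E[s_{\mathcal Y}]$.*

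*Proof.* The function $s_{\widetilde U}(u,\cdot)$ is non-increasing and left-continuous. Its value at $\alpha$ is therefore the limit of its averages over $(\alpha-\alpha/m,\alpha]$, so it is jointly measurable in $(\widetilde U,\alpha)$. For $0<t\le\alpha$ we have $|s_{\widetilde U}(u,\alpha)|\le|\operatorname{mid}\widetilde U_t|+\operatorname{spr}\widetilde U_t$. Squaring and integrating in $t$ gives $\alpha\, s_{\widetilde U}(u,\alpha)^2\le(1+1/\theta)\|s_{\widetilde U}\|_\theta^2$.

Thus $e(u,\alpha)=E[s_{\mathcal Y}(u,\alpha)]$ is finite, non-increasing in $\alpha$ and, by dominated convergence, left-continuous. The nonempty compact intervals $K_\alpha=[-e(-1,\alpha),e(1,\alpha)]$ satisfy $K_\alpha=\bigcap_{0<t<\alpha}K_t$, so they are the levels of the fuzzy number $x\mapsto\sup(\{0\}\cup\{\alpha:x\in K_\alpha\})$. By Fubini's theorem, $e$ and $E[s_{\mathcal Y}]$ have the same integral over every measurable set, so they agree almost everywhere. □

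## 3. Depth-based fuzzy trimmed means: strong consistency

Let $\mathcal X_1,\mathcal X_2,\dots$ be independent copies of a random fuzzy number $\mathcal X$. Let $FD:\mathcal F_c^2(\mathbb R)\to\mathbb R$ be a Borel measurable population depth, and let $FD_n$ be its empirical version based on $\mathcal X_1,\dots,\mathcal X_n$. Fix a trimming proportion $\beta\in(0,1)$, and suppose that the threshold $\gamma$ satisfies
$$P(\mathcal X\in C)=1-\beta,\qquad\text{where } C=\{\widetilde U:FD(\widetilde U)\ge\gamma\}.$$

**Definition 3.1.** *The **depth-based fuzzy trimmed mean** and its population version are*
$$FD\text{-}\overline{\mathcal X}_{n,\beta}=\frac1{\#A_n}\cdot\sum_{i\in A_n}\mathcal X_i,\qquad FD\text{-}\widetilde E_{[\beta]}=\frac1{1-\beta}\cdot\widetilde E\big(I_C(\mathcal X)\cdot\mathcal X\big),$$
*where the sets $A_n\subset\{1,\dots,n\}$ of retained indices follow one of two rules:*

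(a) *$A_n=\{i\le n:FD_n(\mathcal X_i)\ge\gamma\}$;*

(b) *$A_n$ indexes the $h_n$ observations with largest $FD_n$, ties being broken arbitrarily, where $h_n$ may be random and $h_n/n\to1-\beta$ a.s. $[P]$.*

We include both rules because the symbol $\gamma$ has two roles in [4]. The proof there uses the population threshold, which is rule (a). In [4, Definition 4.1], the threshold is chosen so that the retained proportion is approximately $1-\beta$. Rule (b) covers this choice, as well as the mean of exactly $n-\lfloor n\beta\rfloor$ deepest observations.

**Theorem 3.1.** *In the setting above, assume that $E\|s_{\mathcal X}\|_\theta<\infty$, that $P(FD(\mathcal X)=\gamma)=0$, and that*
$$S_n:=\max_{i\le n}|FD_n(\mathcal X_i)-FD(\mathcal X_i)|\longrightarrow0\quad\text{a.s. }[P].$$
*Then, under either rule, almost surely $A_n$ is nonempty for all large $n$ and*
$$\lim_{n\to\infty}D_\theta\big(FD\text{-}\overline{\mathcal X}_{n,\beta},\,FD\text{-}\widetilde E_{[\beta]}\big)=0 .$$
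*The convergence therefore also holds in every metric topologically equivalent to $D_\theta$.*

This contains [4, Theorem 5.1]. The second moment assumed there implies a first moment, and the uniform convergence of $FD_n$ implies $S_n\to0$.

*Proof.* Put $f(\widetilde U)=(1,s_{\widetilde U})$, an element of the separable Hilbert space $\mathbb R\times\mathcal H$, whose norm we write $\|\cdot\|$. It suffices to prove that
$$\frac1n\sum_{i\in A_n}f(\mathcal X_i)\longrightarrow E[I_C(\mathcal X)f(\mathcal X)]\quad\text{a.s. }[P].\tag{1}$$
Indeed, the first coordinate of (1) reads $\#A_n/n\to1-\beta>0$. Dividing the second coordinate by the first gives the support function of $FD\text{-}\overline{\mathcal X}_{n,\beta}$ on the left and, by Proposition 2.1, that of $FD\text{-}\widetilde E_{[\beta]}$ on the right.

Take a dense sequence $b_1=0,b_2,b_3,\dots$ in $\mathbb R\times\mathcal H$, and define
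$$g_k(\widetilde U)=\begin{cases}0&\text{if }|FD(\widetilde U)-\gamma|\le1/k,\\[2pt] \text{the first of }b_1,\dots,b_k\text{ nearest to }f(\widetilde U)&\text{otherwise.}\end{cases}$$
Each $g_k$ is Borel measurable and takes finitely many values. Moreover, $\|f-g_k\|\le\|f\|$, and $g_k\to f$ wherever $FD\ne\gamma$. By dominated convergence,
$$\varepsilon_k:=E\|f(\mathcal X)-g_k(\mathcal X)\|\longrightarrow0 .$$

Consider rule (a) and fix $k$. If $S_n\le1/k$, $i\le n$ and $g_k(\mathcal X_i)\ne0$, then $FD_n(\mathcal X_i)$ and $FD(\mathcal X_i)$ lie on the same side of $\gamma$. Hence, almost surely, the following equality holds for all large $n$:
$$\frac1n\sum_{i\in A_n}g_k(\mathcal X_i)=\frac1n\sum_{i=1}^nI_C(\mathcal X_i)g_k(\mathcal X_i).$$
The real-valued strong law, applied to the relative frequencies of the finitely many values of $I_Cg_k$, gives
$$R_{n,k}:=\Big\|\frac1n\sum_{i\in A_n}g_k(\mathcal X_i)-E[I_C(\mathcal X)g_k(\mathcal X)]\Big\|\underset{n\to\infty}{\longrightarrow}0\quad\text{a.s. }[P].\tag{2}$$
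For any index set $A_n$, the triangle inequality yields
$$\Big\|\frac1n\sum_{i\in A_n}f(\mathcal X_i)-E[I_C(\mathcal X)f(\mathcal X)]\Big\|\le\frac1n\sum_{i=1}^n\|f(\mathcal X_i)-g_k(\mathcal X_i)\|+R_{n,k}+\varepsilon_k.\tag{3}$$
By (2) and the real-valued strong law, the right-hand side tends almost surely to $2\varepsilon_k$. Discarding one null set for each $k$ and letting $k\to\infty$ proves (1) under rule (a).

Finally, let $A_n'$ follow rule (b), and keep $A_n$ for rule (a). One of these two sets contains the other, since $A_n'$ is filled in order of decreasing $FD_n$. They therefore differ in $|\#A_n'-\#A_n|$ indices, which is almost surely $o(n)$ because both retained proportions tend to $1-\beta$. As $g_k$ is bounded, (2) also holds for $A_n'$, and (3) gives (1) as before. □

## 4. Comparison with the earlier arguments

Each stage of the proof in [4] is either absorbed into (3) or no longer needed.

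| Task | Proof in [4] | Proof above |
|---|---|---|
| Denominator | Quoted from [1] | First coordinate of (1) |
| Numerator | Mid-points and spreads, level by level | Second coordinate of (1) |
| Replacing $FD_n$ by $FD$ | Shifted indicators, a split on the size of the depth error, a strong law and dominated convergence | An exact equality for large $n$ |
| Passing from levels to $D_\theta$ | Uniform integrability and Vitali's theorem | Not needed |

Avoiding the level-wise limits also removes two delicate points. First, the exceptional null sets of those limits depend on $\alpha$, which ranges over an uncountable set. Second, the uniform integrability in [4] is justified through the endpoints of the $0$-level, and these can be infinite in $\mathcal F_c^2(\mathbb R)$, as for $\widetilde U_\alpha=[-\alpha^{-1/4},\alpha^{-1/4}]$.

One could also shorten [4] by carrying out the argument of [1] in norm and quoting Mourier's law for the average trimmed by $FD$. Such a norm estimate appears, in $\mathbb R^d$ and with a first moment, in the proof of [3, Theorem 7]. That route needs two approximations: one shrinks a band around the threshold, and the other is inside the quoted vector-valued law. The functions $g_k$ perform both at once. Under rule (a), the only substantive additions to the textbook proof of the *untrimmed* strong law are the first case in the definition of $g_k$ and the equality that it produces.

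## 5. Concluding remarks

The strong consistency of depth-based fuzzy trimmed means has been reduced to the convergence of finitely many relative frequencies and of an average rounding error. Data-dependent thresholds are handled by counting, so neither their convergence nor the uniqueness of the population quantile is required.

Fuzzy numbers enter the proof of Theorem 3.1 only through their support functions. Under the same assumptions on the depth, the proof applies to independent copies of an integrable random element of any separable Banach space. As in [4], the convergence of the empirical depth is a hypothesis, which has to be checked for each particular depth.
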